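# Competing with Restricted Regular Expressions from Few Examples

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many positive examples an efficient algorithm needs in order to generalize almost as tightly as the best *$k$-occurrence regular expression* ($k$-ORE) over $n$ letters. The examples are words of length at most $\ell$ from an arbitrary distribution. The algorithm returns a deterministic automaton that has to accept most future examples.

For all fixed $k,t\ge1$ and $c>k^{1/t}$, we give a polynomial-time algorithm that uses $\tilde O(n^{(t+1)/2})$ examples. Up to length $\ell$, its automaton accepts at most $c^\ell$ times as many words as any $k$-ORE that generates the data. For *single-occurrence* expressions (SOREs), a nearly linear sample thus suffices for every $c>1$, which is optimal up to logarithmic factors.

The algorithm tolerates outliers. Under a hypothesis on random constraint satisfaction problems, its trade-off is asymptotically tight among efficient tolerant algorithms: with $O(n^\xi)$ examples, $\xi<(t+2)/2$, the factor $c$ must be at least $(1-o(1))k^{1/t}$ as $k\to\infty$. We also show that if the output has to be a SORE that contains the sample, then even the factor $n^{1/50}$ is NP-hard to achieve.

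**Keywords** subregular language learning, $k$-occurrence regular expression, positive data, sample complexity

## 1 Introduction

The element declarations of XML schemas are regular expressions that may use many letters, but rarely use one letter often. Bex et al. [3,4] therefore based schema inference on $k$-OREs, in which every letter occurs at most $k$ times, and in particular on SOREs ($k=1$). Their algorithms see only positive examples, often few of them. To avoid overgeneralization, they prefer candidates that generate few words up to a given length.

Freydenberger and Kötzing [10] showed how to compute efficiently a *descriptive* SORE, that is, one whose language is inclusion-minimal among the SORE languages that contain the sample. They suggest two continuations: handling $k$-OREs, and obtaining guarantees from a very small random sample. We treat the two together, with the number of words as the measure of quality.

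Their counting results show what is at stake. There are only $2^{\Theta(n\log n)}$ SORE languages, so about $n\log n$ examples are enough for exhaustive search. The efficient methods fall short of this in two different ways. The single-occurrence automaton (SOA) of the sample never overgeneralizes a SORE, but it can need $\Omega(n^2)$ examples before it accepts new data. A descriptive SORE accepts new data early, but it can be too large by a factor of $\Omega(\sqrt n)$ *per letter* (Example 4).

Our main contribution is an algorithm that, from $\tilde O(n^{(t+1)/2})$ examples, comes within any factor $c>k^{1/t}$ per letter of the best $k$-ORE. Neither the distribution nor the $k$-ORE is restricted, and the number of examples does not depend on the length bound. We complement this with a conditional lower bound for efficient algorithms that tolerate a few outliers, as ours does. For such algorithms and large $k$, the best factor is a step function of the sample size. It is about $k$ between $n$ and $n^{3/2}$ examples, about $\sqrt k$ between $n^{3/2}$ and $n^2$ examples, and so on.

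| Competitor | Examples | Factor per letter | Conditions |
|---|---|---|---|
| $k$-ORE | $O(n\log n)$ | $1$ | exhaustive search |
| SORE | $o(n)$ | no constant | none |
| SORE | $\tilde O(n)$ | every $c>1$ | efficient |
| $k$-ORE | $\tilde O(n^{(t+1)/2})$ | every $c>k^{1/t}$ | efficient, tolerant |
| $k$-ORE, $k\to\infty$ | $O(n^\xi)$, $\xi<\frac{t+2}2$ | at least $(1-o(1))k^{1/t}$ | efficient, tolerant, Hypothesis 16 |
| $2$-ORE | $O(n^\xi)$, $\xi<\frac{t+2}2$ | at least $2^{1/(t+2)}$ | efficient, tolerant, Hypothesis 16 |

**Table 1** The bounds of Proposition 3, Corollary 14 and Theorem 17, for fixed error.

Our algorithms return automata rather than expressions. Theorem 5 gives a reason: unless P = NP, no comparable guarantee is possible for SOREs that contain the sample. Accordingly, we do not decide Questions 1 and 2 of [10], which ask for inclusion-minimal outputs.

The closest earlier work that we know is by Sharan et al. [18]. They show that a hidden Markov model with $s$ states can be predicted with error $\eta$ from windows of length $O(\log s/\eta)$. They also show, under a hypothesis similar to ours, that efficient prediction needs $n^{\Theta(\log s/\eta)}$ observations. We borrow both the short windows and the use of codes in the lower bound. For a $k$-ORE, which has up to $kn$ states, their upper bound is quasi-polynomial, and their bounds leave the constant in the exponent open. We use the syntax of regular expressions to learn windows of $t+1$ letters from about the square root of the number of such windows. For automata this saving is impossible already at $t=1$ (Proposition 3).

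Bordais and Neider [6] prove that minimizing the number of accepted words over DFAs of a given size is NP-complete. Attias et al. [2] prove hardness results for learning unrestricted regular expressions. The sources of our tools are named where the tools are used.

Section 2 defines the model, and Section 3 compares it with descriptivity. Section 4 develops the tools for the algorithms in Sections 5 and 6. Section 7 contains the conditional lower bounds, and Section 8 lists open questions.

## 2 Preliminaries

Throughout, $\Sigma$ is an alphabet of $n\ge2$ letters, and $L^{\le\ell}$ is the set of words in $L$ of length at most $\ell$. The bracket $[\cdot]$ is $1$ if the enclosed condition holds and $0$ otherwise. The notation $\tilde O$ hides powers of $\log n$. Constants may depend on $k$ and $t$, and $\eta\in(0,1/2]$ is a rational accuracy parameter.

### 2.1 Expressions and Automata

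As in [10], expressions are built with union, concatenation, $^+$ and $?$. We write $\alpha^*$ for $\alpha^+?$, and $ALT(X)$ for the union of the letters in $X$. All expressions that we consider have non-empty languages, so we assume that they do not contain $\emptyset$.

A *position* of $\alpha$ is an occurrence of a letter. For a subexpression $\beta$, the sets $\mathrm{first}(\beta)$ and $\mathrm{last}(\beta)$ contain the positions that can begin and end a word of $\beta$. The *follow relation* of $\alpha$ is the union of the sets $\mathrm{last}(\beta)\times\mathrm{first}(\beta')$ for all subexpressions $\beta\beta'$, and $\mathrm{last}(\beta)\times\mathrm{first}(\beta)$ for all subexpressions $\beta^+$.

The *Glushkov automaton* of $\alpha$ has the positions and an initial state `src` as its states. It moves from `src` into $\mathrm{first}(\alpha)$ and then along the follow relation, always reading the letter of the position that it enters. It accepts $\mathcal L(\alpha)$. We call $\alpha$ *deterministic* if this automaton is deterministic.

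A *SOA* is a directed graph on letters and two further vertices `src` and `snk`. It accepts the words spelled by its paths from `src` to `snk`. The automaton $\mathrm{SOA}(S)$ has exactly the edges that the words of $S$ use.

### 2.2 Learners

The following two measures of size both appear in [10, Section 3.2].

**Definition 1** *For a language $L$, let $g_\ell(L):=|L^{\le\ell}|^{1/\ell}$ and $g(L):=\limsup_{\ell\to\infty}g_\ell(L)$. We apply both functions to expressions and automata through their languages.*

**Definition 2** *A* $(k,c)$-learner *receives $\Sigma$, $\ell\ge1$, $\epsilon>0$, and independent examples from an unknown distribution $D$ on $\Sigma^{\le\ell}$. It returns a DFA $A$. For every $k$-ORE $\alpha$ with $D(\mathcal L(\alpha))=1$, with probability at least $3/4$,*
$$D(\mathcal L(A))\ge1-\epsilon\qquad\text{and}\qquad g_\ell(A)\le c\cdot g_\ell(\alpha).$$
*The learner is* efficient *if its running time is polynomial in $n$, $\ell$ and $1/\epsilon$. It is* tolerant *if for all $\epsilon$ and $R\ge 1$ there is a $\nu>0$ such that the guarantee also holds for all $k$-OREs $\alpha$ with $D(\mathcal L(\alpha))\ge1-\nu$ and $g_\ell(\alpha)\ge n/R$.*

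Tolerance is deliberately a weak requirement, since it is assumed in lower bounds. When we state a number of examples in terms of $n$ alone, $\ell$ and $\epsilon$ are fixed.

**Proposition 3** *Fix $k$ and $c\ge1$, and disregard running time.*

*(1) There is a tolerant $(k,1)$-learner that uses $O(n\log n/\epsilon)$ examples.*

*(2) Every $(1,c)$-learner needs $\Omega(n)$ examples.*

*(3) If $\alpha$ ranges over SOAs in Definition 2, then $\Omega(n^2)$ examples are needed.*

*Proof.* For (1), consider the $k$-OREs that miss at most an $\epsilon/2$ fraction of the sample, and return a DFA for one that minimizes $g_\ell$. There are $2^{O(n\log n)}$ $k$-ORE languages. By the Chernoff and union bounds, with probability $9/10$ all candidates have error at most $\epsilon$. If $\nu\le\epsilon/20$, then $\alpha$ is a candidate with probability at least $9/10$, by Markov's inequality.

For (2), let $\ell=1$ and $U=\Sigma$. For (3), let $\ell=2$ and $U=\Sigma_1\Sigma_2$, where $\Sigma_1,\Sigma_2$ are the two halves of $\Sigma$. Every non-empty subset of $U$ is a SORE language in the first case, and a SOA language in the second.

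Form $G=\Omega(|U|)$ disjoint groups of $\lceil4c^\ell\rceil$ words of $U$. Choose one random word from each group, and let $D$ be uniform on the chosen words. Suppose that the learner sees at most $G/4$ examples. Given these, any set of at most $c^\ell G$ words contains in expectation at most $G/4$ chosen words from unseen groups. Its expected probability under $D$ is therefore at most $1/2$. For $\epsilon=1/4$, however, the outputs that meet this size bound must contribute at least $(3/4)^2>1/2$. □

## 3 Descriptivity versus Language Size

A descriptive SORE can be much larger than necessary.

**Example 4** *Let $S=\{ac,acac,ab_1,\dots,ab_N\}$. The SORE $\beta=(a(b_1|\cdots|b_N|c))^+$ adds only the edges $(b_i,a)$ to $\mathrm{SOA}(S)$. A smaller SORE language that contains $S$ would lack one of these edges. Restricting it to the letters $a,b_i,c$ would give a SORE for $\mathrm{SOA}(\{ab_i,ac,acac\})$, and there is none [10, proof of Theorem 19]. Hence $\beta$ is descriptive. But $g(\beta)=\sqrt{N+1}$, while $\alpha=(ac?)^+(b_1|\cdots|b_N)?$ contains $S$ and has $g(\alpha)<2$.*

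No efficient rule for choosing among the SOREs avoids a polynomial loss.

**Theorem 5** *Unless P = NP, no polynomial-time algorithm computes, for every non-empty $S\subseteq\Sigma^{\le2}$, a SORE $\beta$ with $S\subseteq\mathcal L(\beta)$ such that $g_7(\beta)\le n^{1/50}g_7(\alpha)$ for all SOREs $\alpha$ with $S\subseteq\mathcal L(\alpha)$.*

*Proof.* Given a 3-CNF formula, let $X$ be its set of literal occurrences. We define two multigraphs, both with edge set $X$.

- $G_1$ has terminals $s_1,t_1$ and one vertex for each variable. Positive occurrences join this vertex to $s_1$, and negative occurrences join it to $t_1$.
- $G_2$ has terminals $s_2,t_2$. The occurrences in each clause form a separate path from $s_2$ to $t_2$.

The formula is satisfiable if and only if there is a partition $X=X_1\cup X_2$ such that $X_i$ does not connect $s_i$ to $t_i$ in $G_i$, for $i=1,2$. Indeed, the two conditions say that $X_1$ is consistent and meets every clause.

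Next, we build an acyclic graph on $V=V(G_1)\cup V(G_2)\cup X\cup\{s_1',t_1',s_2',t_2'\}$ with the following arcs:

- to each $e\in X$ from its endpoints in $G_1$, and from $e$ to its endpoints in $G_2$;
- $(s_1,s_1')$, $(t_1,t_1')$, $(s_2',s_2)$ and $(t_2',t_2)$;
- from every vertex of $V(G_1)\cup\{s_1',t_1'\}$ to every vertex of $V(G_2)\cup\{s_2',t_2'\}$.

The vertices $s_1,t_1',s_2',t_2$ have weight $2$, and all others have weight $1$. Let $N=|V|$ and $M=N^{23}$. A vertex $v$ of weight $\omega$ gets its own set $\Sigma_v$ of $M^\omega$ letters, so $n\le N^{47}$. The sample $S$ consists of all single letters and of $\Sigma_u\Sigma_v$ for all arcs $(u,v)$.

*Claim 1.* If the formula is satisfiable, some SORE that contains $S$ generates at most $N^8M^6$ words.

*Proof of Claim 1.* Take a partition as above. Call $V(G_1)\cup\{s_1',t_1'\}\cup X_1$ the left half of $V$, and the remainder the right half. No arc leads from right to left. Inside each half, all arcs lead from a lower layer to an upper layer.

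Split the $i$-th half into the weak component of $s_i$ and the rest. Each of the four parts has exactly one vertex of weight $2$. Turn each part into $ALT(Y)?\,ALT(Y')?$, where $Y$ and $Y'$ are the letters of its two layers. With $\beta_1,\beta_2$ from the left and $\beta_3,\beta_4$ from the right, $(\beta_1|\beta_2)(\beta_3|\beta_4)$ contains $S$. Its words have length at most $4$ and weight at most $6$, so there are at most $(N+1)^4M^6$ of them. □ (for Claim 1)

Recall that a partial order is *series-parallel* if it is built from single elements by disjoint unions and series compositions. Induced suborders inherit this property.

*Claim 2.* If a series-parallel order on $V$ contains all arcs and has no chain of weight above $6$, then the formula is satisfiable.

*Proof of Claim 2.* The order is connected, so it is a series composition of non-empty sets $V_1$ and $V_2$. Their maximum chain weights satisfy $\omega_1+\omega_2\le6$. Hence every chain of weight $6$ has a proper non-empty prefix of weight exactly $\omega_1$, namely its part in $V_1$.

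The prefix weights are $2,3,5$ for the chain $s_1s_1's_2's_2$, and $1,3,4$ for the chain $t_1t_1't_2't_2$. So $\omega_1=\omega_2=3$, and both chains are cut in the middle. A vertex of $G_1$ in $V_2$ would extend the chain $s_2's_2$ beyond weight $3$. Thus $V(G_1)\subseteq V_1$, and symmetrically $V(G_2)\subseteq V_2$.

Let $X_i=X\cap V_i$, and suppose that $X_1$ connects $s_1$ to $t_1$. The vertices and edges of a connecting path, together with $s_1'$ and $t_1'$, induce a connected suborder whose maximum chain weight is $3$. This suborder is again a series composition. By the same argument, $s_1s_1'$ and $t_1t_1'$ have proper non-empty prefixes of equal weight, which is false. The case of $X_2$ is symmetric. □ (for Claim 2)

*Claim 3.* If the formula is unsatisfiable, then $|\mathcal L(\beta)^{\le7}|\ge M^7/N^7$ for every SORE $\beta$ that contains $S$.

*Proof of Claim 3.* We may assume that every subexpression of $\beta$ contains a letter. Fix a linear order on $\Sigma$ that respects the arcs. Define a series-parallel order $\prec$ on $\Sigma$ from $\beta$: read union as disjoint union and concatenation as series composition, ignore $?$, and order the letters under a $^+$ by the fixed linear order.

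Every letter is a word of $\beta$, and hence of every subexpression in which it occurs. In particular, both operands of every concatenation generate the empty word. By induction on subexpressions, every non-empty chain of $\prec$ spells a word of $\beta$, and $a\prec b$ holds for all $ab\in S$.

Choose a random letter from each $\Sigma_v$. By Claim 2, the chosen letters contain a chain of weight at least $7$, and hence such a chain with at most $7$ elements. So there is a set of at most $7$ vertices, of total weight at least $7$, whose chosen letters form a chain with probability at least $N^{-7}$. This yields $M^7/N^7$ distinct words. □ (for Claim 3)

The bounds in Claims 1 and 3 differ by the factor $N^8>n^{7/50}$. Since $|\mathcal L(\beta)^{\le7}|$ is computable in polynomial time, the assumed algorithm would decide satisfiability. □

## 4 A Convex Relaxation of Regular Expressions

Both algorithms assign costs to letters so that the sample is cheap, and then accept all cheap words. The costs are negative logarithms of probabilities, so only few words can be cheap. We need a convex set of cost tables that is rich enough to imitate every $k$-ORE, but too poor to memorize the sample.

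### 4.1 The Norm of a Follow Relation

A *tensor* is a real function on a product of finite sets. It is *elementary* if it has the form $f_1(u_1)\cdots f_r(u_r)$ with all $|f_i|\le1$. Let $\|T\|$ be the minimum of $\sum_i|\lambda_i|$ over all representations $T=\sum_i\lambda_iT_i$ with elementary $T_i$.

This is a norm, and pointwise products satisfy $\|TT'\|\le\|T\|\,\|T'\|$. The norm does not grow if we add unused arguments. Nor does it grow if we replace an argument by a partial function of a new argument, with value $0$ where the function is undefined. The next lemma is standard.

**Lemma 6** *For functions $f,f'$ that together take at most $s$ values, the matrix $[f(a)=f'(b)]$ has norm at most $1$. If the values are real, $[f(a)\ge f'(b)]$ has norm at most $1+\lceil\log_2s\rceil$.*

*Proof.* The first matrix is the expectation of $\sigma(f(a))\sigma(f'(b))$, where $\sigma$ assigns independent random signs to the values. For the second, replace the values by their ranks in binary, and distinguish the cases by the first bit in which the ranks differ, if any. Each case is an equality of prefixes times an elementary matrix. □

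The following proof uses the balanced decomposition with which Hromkovič et al. [13] construct small automata.

**Lemma 7** *The $0/1$ matrix of the follow relation of an expression with $s\ge1$ positions has norm at most $1+2\lceil\log_{3/2}s\rceil$.*

*Proof.* Let $\beta$ be a subexpression of $\beta'$. The positions of $\beta$ in $\mathrm{last}(\beta')$ form either the empty set or $\mathrm{last}(\beta)$, and likewise for $\mathrm{first}$. Hence the follow pairs that leave $\beta$ form a rectangle $\mathrm{last}(\beta)\times Y$, and those that enter $\beta$ form a rectangle $Y'\times\mathrm{first}(\beta)$.

For every set $X$ of at least two positions, some subexpression contains between one third and two thirds of $X$. To find it, descend from the root into the operand with the larger share until the share is at most two thirds. Starting from the set of all positions, split all sets in this way, round by round. After $\lceil\log_{3/2}s\rceil$ rounds only singletons remain.

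Consider the follow pairs $(p,p')$ that are separated in a given round. Inside each current set they form two disjoint rectangles. Their matrix is therefore $[p\text{ and }p'\text{ lie in the same current set}]$ times a sum of two elementary matrices, and it has norm at most $2$. The pairs $(p,p)$ contribute a matrix of norm at most $1$. □

For an alphabet $\Gamma$ and a tensor $Z$ on $\Gamma^{1+\tau}$, define
$$\mathrm{cost}_Z(a,u):=\ln\sum_{u'\in\Gamma^\tau}e^{Z(a,u')}-Z(a,u)\qquad(a\in\Gamma,\ u\in\Gamma^\tau).$$
This is a non-negative convex function of $Z$, and $\sum_ue^{-\mathrm{cost}_Z(a,u)}=1$ for every $a$.

**Lemma 8** *Let $Q\ge0$ be a tensor on $\Gamma^{1+\tau}$ with $\sum_uQ(a,u)\le1$ for all $a$. Suppose that $[Q\ge\lambda]$ has norm at most $b$ for all $\lambda>0$, where $b\ge1$. Let $\phi=\eta/|\Gamma|^\tau$. Then there is a $Z$ with*
$$\|Z\|\le2b\ln(1/\phi),\qquad\mathrm{cost}_Z\le2\eta-\ln Q,\qquad\mathrm{cost}_Z\le\eta-\ln\phi.$$

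*Proof.* Let $Z=\ln\phi+\eta\sum_i[Q\ge\phi e^{i\eta}]$, where $i$ ranges over the integers with $1\le i\le\ln(1/\phi)/\eta$. The bound on the norm is immediate. The tensor $Z$ is $\ln\max(Q,\phi)$ rounded down by less than $\eta$, and $Z\ge\ln\phi$. Finally, $\sum_ue^{Z(a,u)}\le1+\eta\le e^\eta$. □

### 4.2 The Relaxation

We replace the unit ball of the norm by its sum-of-squares relaxation of degree four. Such relaxations were used for learning matrices by Hazan et al. [12], and for learning tensors by Barak and Moitra [5].

Fix $r\ge2$. Write a tuple in $\Gamma^r$ as $(a,b)$ if $r$ is even, and as $(a,e,b)$ if $r$ is odd, where $a,b\in\Gamma^{\lfloor r/2\rfloor}$ and $e\in\Gamma$. Introduce symbols $x_a,y_b,z_e$, and let $\mathcal I$ be the family of sets of at most two symbols.

**Definition 9** *A* moment matrix *is a positive semidefinite matrix indexed by $\mathcal I$ whose entry at $(I,J)$ is a function $\mu(I\triangle J)$ of the symmetric difference, with $\mu(\emptyset)=1$. The set $K_r$ consists of the tensors $T(a,b)=\mu(\{x_a,y_b\})$, respectively $T(a,e,b)=\mu(\{x_a,y_b,z_e\})$, that arise from moment matrices.*

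A moment matrix is the Gram matrix of unit vectors $v_I$. In particular, tensors in $K_r$ have entries in $[-1,1]$.

**Lemma 10** *The set $K_r$ is convex, is closed under negation, and contains all tensors of norm at most $1$. If $Z\in\rho K_{1+\tau}$, then $\mathrm{cost}_Z\in(2\rho+\tau\ln|\Gamma|)K_{1+\tau}$.*

*Proof.* Convexity is clear, and changing the sign of all $x_a$ negates the tensor. Every assignment of signs to the symbols gives a moment matrix by taking products. So $K_r$ contains the elementary tensors with factors in $\{\pm1\}$, whose convex hull is the unit ball. The first term of $\mathrm{cost}_Z$ depends only on $a$ and has absolute value at most $\rho+\tau\ln|\Gamma|$, which gives the last statement. □

In the coordinates $\mu(I)$, $I\ne\emptyset$, the moment matrices form a convex body with a polynomial-time membership test. It lies in the cube of radius $1$ around $0$, and by diagonal dominance it contains the cube of radius $1/|\mathcal I|$. The ellipsoid method [11, Theorem 4.3.13] therefore minimizes efficiently computable convex functions over products of such bodies, up to an additive error $\eta$, in polynomial time. Our objectives have polynomial Lipschitz constants, so slightly shrinking the result towards $0$ makes it exactly feasible.

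The next lemma says that $K_r$ cannot fit random signs on substantially more than $|\Gamma|^{r/2}$ tuples. It is a form of the semirandom refutation theorem of Abascal et al. [1]. We include a proof, which uses the reweighting of Hsieh et al. [14].

**Lemma 11** *For each $r\ge2$ there is a constant $C$ with the following property. Let $|\Gamma|=n\ge2$, $0<\gamma\le1$ and $m\ge Cn^{r/2}\ln n/\gamma^4$. For all $u_1,\dots,u_m\in\Gamma^r$ and independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_{T\in K_r}\sum_{i=1}^m\sigma_iT(u_i)\le\gamma m.$$

*Proof.* We begin with a claim on matrices.

*Claim.* Let $M_1,M_2,\dots$ be finitely many independent symmetric random $d\times d$ matrices with mean zero. Suppose that each has a fixed support with at most one entry per row, and has values $\pm1$ on its support. Let $W$ be the sum of the sizes of the supports. Then
$$\mathbb E\sup_{\text{unit vectors }v_1,\dots,v_d}\ \sum_j\sum_{I,J}M_j(I,J)\langle v_I,v_J\rangle\le6\sqrt{Wd\ln(2d)}.$$

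*Proof of the Claim.* Assume $W>0$. Let $d_I$ be the number of matrices with an entry in row $I$. Put $P=\mathrm{diag}(d_I+W/d)$ and $B_j=P^{-1/2}M_jP^{-1/2}$. The supremum is at most $\mathrm{tr}(P)\,\|\sum_jB_j\|_{\rm op}$, and $\mathrm{tr}(P)=2W$.

Since $P^{-1}\preceq(d/W)\mathrm{Id}$ and $\sum_jM_j^2=\mathrm{diag}(d_I)$, we have $\sum_jB_j^2\preceq(d/W)\mathrm{Id}$. For fixed symmetric $B_j$ and independent signs $\sigma'_j$, the matrix Khintchine inequality [19, Theorem 4.1.1] states
$$\mathbb E\Big\|\sum_j\sigma'_jB_j\Big\|_{\rm op}\le\Big(2\ln(2d)\,\Big\|\sum_jB_j^2\Big\|_{\rm op}\Big)^{1/2}.$$
Symmetrization now gives $\mathbb E\|\sum_jB_j\|_{\rm op}\le2\sqrt{2\ln(2d)\,d/W}$. □ (for the Claim)

Let $N=n^{\lfloor r/2\rfloor}$. Below, the matrices are indexed by subsets of $\mathcal I$, so $\ln(2d)=O(\ln n)$.

If $r$ is even, then $T(u_i)=\langle v_{\{x_{a_i}\}},v_{\{y_{b_i}\}}\rangle$. Apply the Claim with one matrix per index $i$, so that $W=2m$ and $d=2N$. The resulting bound $O(\sqrt{mN\ln n})$ suffices.

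Now let $r$ be odd. Put $\Delta=\lceil C'\ln n/\gamma^2\rceil$ for a large constant $C'$. We may assume $m\ge n\Delta$. As long as $\Delta$ of the remaining indices share their pair $(a,e)$, or share their pair $(b,e)$, remove these $\Delta$ indices.

*Removed indices.* Here $T(u_i)$ is $\langle v_{\{x_a,z_e\}},v_{\{y_b\}}\rangle$ or $\langle v_{\{y_b,z_e\}},v_{\{x_a\}}\rangle$, according to the shared pair. At most $m/\Delta+2N$ vectors occur. By the Claim, these indices contribute
$$O\big(\sqrt{m(m/\Delta+N)\ln n}\big).\tag{1}$$

*Remaining indices.* For each $e$, the remaining pairs $(a_i,b_i)$ with $e_i=e$ form a bipartite multigraph of degree less than $\Delta$. By König's theorem it is a union of $\Delta$ matchings. Cut all matchings into groups of size at most $s=\lceil m/(n\Delta)\rceil$, so that there are at most $2n\Delta$ groups in total.

For a group $G$, let $f_G=\sum_{i\in G}\sigma_iv_{\{x_{a_i},y_{b_i}\}}$. The group contributes $\langle v_{\{z_e\}},f_G\rangle\le|f_G|$, where $e$ is its middle letter. Since inner products depend only on symmetric differences,
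$$|f_G|^2=|G|+\sum_{i\ne i'\in G}\sigma_i\sigma_{i'}\langle v_{\{x_{a_i},y_{b_{i'}}\}},v_{\{x_{a_{i'}},y_{b_i}\}}\rangle.$$
As $G$ is a matching, the row $\{x_{a_i},y_{b_{i'}}\}$ determines $i$ and $i'$. So the Claim applies with one matrix per group, $d=N^2$ and $W\le ms$. By the Cauchy–Schwarz and Jensen inequalities, the remaining indices contribute at most
$$\Big(2n\Delta\ \mathbb E\sup\sum_G|f_G|^2\Big)^{1/2}=O\Big(\big(mn\Delta+mN\sqrt{n\Delta\ln n}\big)^{1/2}\Big).\tag{2}$$
We have $n\le N$ and $N\sqrt n=n^{r/2}$. Choosing first $C'$ and then $C$ large makes both (1) and (2) at most $\gamma m/2$. □

## 5 Competing with SOREs

We first treat SOREs with respect to the growth rate $g$. Here no length bound is needed, and the output is a SOA. The algorithm adds edges to $\mathrm{SOA}(S)$ according to a learned cost table.

Let $\rho=\lceil(\ln(n/\eta))^{C_0}\rceil$ for a sufficiently large constant $C_0$. The *cycle value* of a weighted graph is the largest mean edge weight of a cycle, or $0$ if there is no cycle. It is computable in polynomial time [15].

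**Algorithm 1:** `WidenSoa`

1. Let $G$ be the graph on $\Sigma$ whose edges are the digrams of $S$.
2. Find $Z\in\rho K_2$ that minimizes, up to $\eta$, the cycle value of $G$ under $\mathrm{cost}_Z$.
3. Compute integers $\kappa(a,b)$ with $\mathrm{cost}_Z\le\eta\kappa\le\mathrm{cost}_Z+2\eta$. Let $H$ be the cycle value of $G$ under $\kappa$, rounded up.
4. Let $\pi_a$ be the largest weight under $\kappa-H$ of a possibly empty walk in $G$ from $a$.
5. Add to $\mathrm{SOA}(S)$ all edges $(a,b)$ with $\kappa(a,b)\le H+\pi_a-\pi_b+4$. Remove useless vertices and return the result.

**Theorem 12** *Given a finite non-empty sample $S$,* `WidenSoa` *computes a SOA $A$ with $S\subseteq\mathcal L(A)$, in time polynomial in $n$, $1/\eta$ and the size of $S$. Moreover, for an absolute constant $C$:*

*(1) $g(A)\le e^{11\eta}g(\alpha)$ for every SORE $\alpha$ with $S\subseteq\mathcal L(\alpha)$.*

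*(2) If $S$ consists of $m\ge\big(n\eta^{-2}\ln^C(n/\eta)+\ln(1/\delta)\big)/\epsilon$ independent examples from any distribution $D$ on $\Sigma^*$, then $D(\mathcal L(A))\ge1-\epsilon$ with probability at least $1-\delta$.*

*Proof.* The objective in step 2 is a maximum of convex functions, so the running time follows from Section 4.2. No cycle of $G$ has positive weight under $\kappa-H$. Hence the $\pi_a$ are non-negative integers, and $\kappa(a,b)\le H+\pi_a-\pi_b$ holds on all edges of $G$.

*Size.* Let $F$ be the follow matrix of $\alpha$, indexed by letters. It contains $G$. Every walk in $F$ extends to a word of $\alpha$ by at most $2n$ letters, so the spectral radius of $F$ is at most $g(\alpha)$.

Put $\lambda=e^\eta g(\alpha)$ and $x=\sum_{j\ge0}\lambda^{-j}F^j\mathbf 1$. Then $x>0$ and $Fx\le\lambda x$. As in the Shannon–Parry construction of a source of maximum entropy, let
$$Q(a,b)=F(a,b)\,\frac{x_b}{\lambda x_a}.$$
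Its rows sum to at most $1$. Each of its level sets is $F$ times a comparison, and so has norm $O(\log^2n)$ by Lemmas 6 and 7.

Lemmas 8 and 10 give a $Z^*\in\rho K_2$ with $\mathrm{cost}_{Z^*}\le2\eta-\ln Q$. The factors $x_b/x_a$ cancel along cycles, so the cycle value for $Z^*$ is at most $\ln g(\alpha)+3\eta$. It follows that $\eta H\le\ln g(\alpha)+7\eta$.

A walk of $j$ edges between letters of $A$ that starts in $a$ has cost at most $\eta((H+4)j+\pi_a)$. The numbers $e^{-\mathrm{cost}}$ of these walks sum to at most $1$. Hence there are at most $e^{\eta((H+4)j+\pi_a)}$ such walks, and $g(A)\le e^{\eta(H+4)}$. This proves (1).

*Error.* By Lemma 10, $\mathrm{cost}_Z(a,b)=\rho_1\langle v_a,v'_b\rangle$ for unit vectors $v_a,v'_b$, where $\rho_1=2\rho+\ln n$. Let $\zeta=\eta/(2\rho_1)$. By the Johnson–Lindenstrauss lemma, these $2n$ vectors can be mapped to dimension $d=O(\zeta^{-2}\log n)$ so that all inner products and squared lengths change by at most $\zeta$. Rounding the coordinates to multiples of $\zeta/(4\sqrt d)$ changes the inner products by at most $\zeta$ more. Thus some matrix $\tilde c$ with $|\tilde c-\mathrm{cost}_Z|\le\eta$ has a description of $O(nd\log(d/\zeta))$ bits.

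Let $\tilde A$ have the edges of $\mathrm{SOA}(S)$ at `src` and `snk`, and all edges $(a,b)$ with $\tilde c(a,b)\le\eta(H+\pi_a-\pi_b+1)$. Since $\tilde c-\eta\le\eta\kappa\le\tilde c+3\eta$, we have $S\subseteq\mathcal L(\tilde A)\subseteq\mathcal L(A)$.

The automaton $\tilde A$ is determined by $\tilde c$, by $2n+1$ bits, and by the integers $H$ and $\pi_a$, which are polynomial in $n/\eta$. So it belongs to a fixed family of at most $\exp(n\eta^{-2}\ln^C(n/\eta))$ automata. A member with error above $\epsilon$ accepts all examples with probability at most $e^{-\epsilon m}$, and the union bound proves (2). □

## 6 Beyond Single Occurrences

This section contains the main algorithm. It competes with all $k$-OREs, deterministic or not, with respect to $g_\ell$.

### 6.1 The $k$-ORE Algorithm

Let $\Gamma=\Sigma\cup\{\#\}$ for a new letter $\#$, and pad every word of $\Sigma^{\le\ell}$ with $\#$ to length $\ell$. Cut each $w\in\Gamma^\ell$ into $B=\lceil\ell/t\rceil$ blocks of lengths $t_1,\dots,t_B$, all equal to $t$ except possibly the last. The *window* $w[j]$ is the $j$-th block together with the letter before it. For $j=1$, this letter is $\#$.

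For $Z=(Z_1,\dots,Z_B)$, let $\mathrm{cost}_Z(w)=\sum_j\mathrm{cost}_{Z_j}(w[j])$. Then $e^{-\mathrm{cost}_Z}$ is a probability distribution on $\Gamma^\ell$. We define $\rho$ as before, except that $C_0$ now depends on $k$ and $t$. The parameter $h\in\{1,\dots,m\}$ controls how many examples may be treated as outliers.

**Algorithm 2:** `Windows`, on examples $w_1,\dots,w_m\in\Sigma^{\le\ell}$

1. Let $\Phi(Z)$ be the mean of the $h$ largest among the $m$ values $\mathrm{cost}_Z(w_i)$. Minimize $\Phi$, up to $\eta$, subject to $Z_j\in\rho K_{1+t_j}$ for all $j$.
2. Compute integer tables $\kappa_j$ with $\mathrm{cost}_{Z_j}\le\eta\kappa_j\le\mathrm{cost}_{Z_j}+2\eta$. Let $\kappa(w)=\sum_j\kappa_j(w[j])$.
3. Let $H$ be the $h$-th largest among the values $\kappa(w_i)$.
4. Return a DFA for $\{w\in\Sigma^{\le\ell}\mid\kappa(w)\le H+3B\}$.

**Theorem 13** *For all $k,t\ge1$ there is a constant $C$ such that the following holds.* `Windows` *runs in time polynomial in $n$, $\ell$, $m$ and $1/\eta$, and its output $A$ rejects fewer than $h$ examples. Moreover:*

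*(1) For every $k$-ORE $\alpha$ that misses $s<h$ examples, with $\theta=s/h$,*
$$g_\ell(A)\le e^{8\eta}\big(k^{1/t}g_\ell(\alpha)\big)^{1-\theta}\Big(\frac{n+1}\eta\Big)^{\theta}.$$

*(2) If the examples are drawn independently from any distribution $D$ on $\Sigma^{\le\ell}$, $0<\epsilon,\delta<1$, and*
$$m\ge\frac{n^{(t+1)/2}\ln^C(n/\eta)}{(\epsilon\eta)^4}+\frac{2\ln(1/\delta)}{\epsilon^2},$$
*then $D(\mathcal L(A))\ge1-\frac{h-1}m-\epsilon$ with probability at least $1-\delta$.*

For $h=1$, the output contains the sample and satisfies $g_\ell(A)\le e^{8\eta}k^{1/t}g_\ell(\alpha)$ for every $k$-ORE $\alpha$ that contains the sample. Before proving the theorem, we restate it in terms of learners.

**Corollary 14** *For all $k,t\ge1$ and $c>k^{1/t}$, there is an efficient tolerant $(k,c)$-learner that uses $\tilde O(n^{(t+1)/2})/\epsilon^4$ examples, independently of $\ell$.*

*Proof.* Choose $\eta$ with $e^{9\eta}k^{1/t}\le c$. Apply Theorem 13 with error $\epsilon/2$, $\delta=1/10$ and $h=\lceil\epsilon m/2\rceil$. If $D(\mathcal L(\alpha))=1$, then $\theta=0$ and we are done.

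Now let $D(\mathcal L(\alpha))\ge1-\nu$ and $g_\ell(\alpha)\ge n/R$. By Markov's inequality, $\theta\le20\nu/\epsilon$ with probability at least $9/10$. The bound in Theorem 13(1) is at most $e^{8\eta}k^{1/t}g_\ell(\alpha)(2R/\eta)^\theta$. For small enough $\nu$, we have $\theta<1$ and the last factor is at most $e^\eta$. □

### 6.2 Proof of Theorem 13

The key step is to find a cheap feasible solution for each $k$-ORE. At the start of each block, this solution forgets which occurrence of the current letter was used, and pays $\ln k$ for that.

**Lemma 15** *Let $\alpha$ be a $k$-ORE with $V:=|\mathcal L(\alpha)^{\le\ell}|\ge1$. There are $Z^*_j\in\rho K_{1+t_j}$ such that*
$$\begin{aligned}\mathrm{cost}_{Z^*}(w)&\le c_{\rm in}:=\ln V+(\ell/t)\ln k+2\eta\ell&&\text{for all }w\in\mathcal L(\alpha)^{\le\ell},\\ \mathrm{cost}_{Z^*}(w)&\le c_{\rm out}:=\ell\ln((n+1)/\eta)+2\eta\ell&&\text{for all }w\in\Sigma^{\le\ell}.\end{aligned}$$

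*Proof.* Consider the Glushkov automaton of the $k$-ORE $\alpha\#^*$. Let $N_i(p)$ be the number of words (not runs) of length $i$ that are accepted from state $p$. Then $N_\ell(\mathtt{src})=V$. Let $\ell_j=t_j+\dots+t_B$ and $\ell_{B+1}=0$.

For $j>1$, let $P_j(a)$ be the set of positions of the letter $a$, and let $k_j=k$. Let $P_1(a)=\{\mathtt{src}\}$ and $k_1=1$. Define
$$Q_j(a,u)=\frac1{k_j}\max\frac{N_{\ell_{j+1}}(p')}{N_{\ell_j}(p)}.$$
The maximum ranges over all $p\in P_j(a)$ with $N_{\ell_j}(p)>0$ and all $p'$ that are reachable from $p$ by reading $u$. It is $0$ if there is no such pair.

*Row sums.* Fix $p$. For each $u$, at least $\max_{p'}N_{\ell_{j+1}}(p')$ of the words counted by $N_{\ell_j}(p)$ begin with $u$. So the maxima for this $p$ sum to at most $1$ over all $u$. As $|P_j(a)|\le k_j$, we obtain $\sum_uQ_j(a,u)\le1$.

*Words of $\alpha$.* Let $w\in\mathcal L(\alpha)^{\le\ell}$, and fix an accepting run on the padded word. Use its states at the block boundaries as $p$ and $p'$. The ratios telescope, and therefore
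$$\prod_jQ_j(w[j])\ge\frac1{k^{B-1}V}.$$

*Level sets.* Number the positions of each letter from $1$ to at most $k$. Fix such a number for each of the $1+t_j$ places of a window. Then the states $p_0,\dots,p_{t_j}$ at these places are partial functions of the individual letters, with $p_0=\mathtt{src}$ if $j=1$.

These states witness $Q_j\ge\lambda$ if and only if consecutive states are joined by transitions, $N_{\ell_j}(p_0)>0$, and
$$N_{\ell_{j+1}}(p_{t_j})\ge\lambda k_jN_{\ell_j}(p_0).$$
The indicator $T$ of this condition is a product of at most $t$ follow matrices, one comparison, and conditions on single letters. By Lemmas 6 and 7, $\|T\|=O(\log^{t+1}n)$.

There are at most $k^{t+1}$ choices of numbers, and $[Q_j\ge\lambda]=1-\prod(1-T)$, where the product ranges over these choices. Hence this level set has norm $(\log n)^{O(1)}$, independently of $\ell$ and $\lambda$.

Now apply Lemma 8 to each $Q_j$. For large enough $C_0$, the resulting tensors lie in $\rho K_{1+t_j}$ by Lemma 10. Summing the two cost bounds over $j$, with $B-1\le\ell/t$ and $B\le\ell$, gives the lemma. □

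*Proof of Theorem 13.* By the choice of $H$, fewer than $h$ examples satisfy $\kappa(w_i)>H$, and all others are accepted.

*Running time.* The function $\Phi$ is convex, since it is the maximum of the mean cost over all sets of $h$ examples. So step 1 takes polynomial time. Let $\rho_1=2\rho+t\ln(n+1)$. Every window costs at most $\rho_1$, so $\eta H\le(\rho_1+1)B$.

The DFA stores the number of letters read, the last $t$ letters, and the partial sum of the $\kappa_j$ as long as it is at most $H+3B$. A state is final if padding from it keeps the sum within this bound. This takes polynomially many states.

*Size.* Take $Z^*$ from Lemma 15. All but $s$ examples cost at most $c_{\rm in}$, and all cost at most $c_{\rm out}$. Whichever of the two bounds is larger, it follows that $\Phi(Z^*)\le(1-\theta)c_{\rm in}+\theta c_{\rm out}$.

The $h$-th largest cost under $Z$ is at most $\Phi(Z)$. Hence $\eta H\le\Phi(Z)+2\eta B\le\Phi(Z^*)+3\eta B$. Every accepted word has probability at least $e^{-\eta(H+3B)}$ under $e^{-\mathrm{cost}_Z}$, and so
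$$\ln|\mathcal L(A)|\le\eta(H+3B)\le(1-\theta)c_{\rm in}+\theta c_{\rm out}+6\eta\ell.$$
Dividing by $\ell$ gives statement (1).

*Error.* Let $\rho_2=2\rho_1+1$. Let $\mathcal F$ be the class of all functions $w\mapsto\frac1B\sum_jY_j(w[j])$ with $Y_j\in\rho_2K_{1+t_j}$. This class does not depend on the sample. By Lemma 10, it contains
$$f(w):=\big(\mathrm{cost}_Z(w)-\eta H\big)/B.$$

Put $\gamma=\epsilon\eta/(4\rho_2)$. For large enough $C$, Lemma 11 applies to the tuples $w_1[j],\dots,w_m[j]$ for each $j$. Averaging over $j$ gives, for every sample,
$$\mathbb E_\sigma\sup_{f'\in\mathcal F}\frac1m\sum_i\sigma_if'(w_i)\le\rho_2\gamma.$$

Let $\psi(x)=\min(1,\max(0,x/\eta))$. The standard Rademacher bound, combined with the contraction lemma [17, Theorem 3.3 and Lemma 5.7], states that with probability at least $1-\delta$, all $f'\in\mathcal F$ satisfy
$$\mathbb E_{w\sim D}\,\psi(f'(w))\le\frac1m\sum_i\psi(f'(w_i))+\frac{2\rho_2\gamma}\eta+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

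We apply this to $f$. Each of the last two terms is at most $\epsilon/2$. If $f(w_i)>0$, then $\kappa(w_i)>H$, so the first term is at most $(h-1)/m$. If $A$ rejects $w$, then $\mathrm{cost}_Z(w)\ge\eta\kappa(w)-2\eta B>\eta H+\eta B$, and hence $\psi(f(w))=1$. Thus the left-hand side bounds the error of $A$, which proves statement (2). □

## 7 The Price of Repeated Letters

By Proposition 3, a nearly linear sample holds enough information to achieve the factor $1$. We now give evidence that efficient learners cannot use this information when $k\ge2$.

Fix a prime $q$ and a non-empty predicate $P\subseteq\mathbb F_q^\ell$. A *literal* over $N$ variables is a pair $(v,s)\in\{1,\dots,N\}\times\mathbb F_q$. Under an assignment $x\in\mathbb F_q^N$, its value is $x_v+s$. A *constraint* is a sequence of $\ell$ literals, and it is *satisfied* if its sequence of values lies in $P$. A *random list* consists of independent uniform constraints, each on $\ell$ distinct variables.

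A *$(\nu,\xi)$-refuter* for $P$ is a randomized polynomial-time algorithm that receives a list of $\lceil N^\xi\rceil$ constraints and behaves as follows for large $N$.

- If some assignment satisfies at least a $1-\nu$ fraction of the list, it answers "structured" with probability at least $3/4$.
- On a random list, it answers "structured" with probability $o(1)$.

**Hypothesis 16** *Let $r\ge3$, and let $P$ be a linear code in which any $r-1$ coordinates of a random codeword are independent and uniform. Then $P$ has no $(\nu,\xi)$-refuter with $\nu>0$ and $1<\xi<r/2$.*

For the binary parity code, this is the usual hypothesis on noisy $r$-XOR. The condition $\nu>0$ is needed because of Gaussian elimination. The hypothesis is unproven, but Kothari et al. [16] prove the corresponding lower bound for sum-of-squares algorithms, over every alphabet. Feldman et al. [9] prove a planted Boolean version for statistical algorithms, and Sharan et al. [18] assume a Boolean version.

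**Theorem 17** *Assume Hypothesis 16. Let $k\ge2$, $t\ge1$ and $\xi<(t+2)/2$. No efficient tolerant $(k,c)$-learner uses $O(n^\xi)$ examples if*

*(1) $c<2^{1/(t+2)}$, or*

*(2) $c<q^{1-(t+1)/q}$ for some prime $q$ with $t+2\le q\le k^{1/t}$.*

*This holds even if the learner only has to compete with deterministic $k$-OREs. Statement (1) needs the hypothesis only for the binary parity code.*

Fix $t$, and let $q$ be the largest prime not exceeding $k^{1/t}$. By the prime number theorem, the bound in (2) is $(1-o(1))k^{1/t}$ as $k\to\infty$, which matches Corollary 14.

A gap between $k=1$ and $k=2$ remains even without tolerance. Daniely and Shalev-Shwartz [8] assume that for every $\xi$ there is an $\ell$ such that the disjunction of $\ell$ Boolean literals has no $(0,\xi)$-refuter.

**Theorem 18** *Under the assumption of [8], for every $\xi$ there is a $c>1$ such that no efficient $(2,c)$-learner uses $O(n^\xi)$ examples, even if it only has to compete with deterministic $2$-OREs.*

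Both theorems follow from one reduction, which uses the method of Daniely et al. [7]. We read constraints as the words of $W=\Sigma_1\cdots\Sigma_\ell$, where each $\Sigma_i$ is a copy of the set of literals. The copies are either all equal or pairwise disjoint, and $\Sigma$ is their union. Let $\mu=|P|/q^\ell$.

**Lemma 19** *Suppose that for every assignment $x$ there is a deterministic $k$-ORE $\alpha_x$ that generates all constraints satisfied by $x$ and has $|\mathcal L(\alpha_x)^{\le\ell}|\le(\mu+o(1))|W|$. Let $c^\ell\mu<1$ and $\xi'>\max(\xi,1)$. Then an efficient $(k,c)$-learner for deterministic $k$-OREs that uses $O(n^\xi)$ examples yields a $(0,\xi')$-refuter for $P$. A tolerant one yields a $(\nu,\xi')$-refuter for some $\nu>0$.*

*Proof.* Fix $\epsilon>0$ with $c^\ell\mu\le1-3\epsilon$. Given a list of $M=\lceil N^{\xi'}\rceil$ constraints, run the learner on uniformly drawn entries of the list. It draws $m=o(M)$ entries. Answer "structured" if its output $A$ accepts at most a $1-2\epsilon$ fraction of $W$ and at least a $1-\epsilon$ fraction of the list. Both conditions can be checked in polynomial time.

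Suppose that $x$ satisfies the whole list. With probability at least $3/4$, the automaton $A$ accepts a $1-\epsilon$ fraction of the list and at most $c^\ell(\mu+o(1))|W|$ words of length $\ell$. For large $N$, the answer is then "structured". Moreover, $g_\ell(\alpha_x)\ge(\mu|W|)^{1/\ell}\ge N\ge n/(q\ell)$. So for a tolerant learner there is a constant $\nu>0$ such that the same holds whenever $x$ satisfies a $1-\nu$ fraction.

Now let the list be random. Condition on the drawn indices, on their entries, and on the coins of the learner. This fixes $A$, while the other entries remain independent and uniform on a $1-o(1)$ fraction of $W$. If $A$ passes the first test, it accepts each of them with probability at most $1-2\epsilon+o(1)$. As $m=o(M)$, Hoeffding's inequality shows that $A$ passes the second test with probability $o(1)$. □

*Proof of Theorem 17.* In both cases we use a code in which any $t+1$ coordinates are independent and uniform. Lemma 19, with $\max(\xi,1)<\xi'<(t+2)/2$, then contradicts Hypothesis 16 for $r=t+2$.

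For (1), let $q=2$ and $\ell=t+2$, and let $P$ consist of the vectors of even weight, so that $\mu=1/2$. Let all $\Sigma_i$ be equal. Write $E_i$ for $ALT$ of the set of literals with value $i$ under $x$. Then
$$\alpha_x=(E_0\mid E_1E_0^*E_1)^*$$
is a deterministic $2$-ORE. Its words of length $\ell$ are the satisfied constraints, and there are only $o(|W|)$ shorter words. The condition $c^\ell\mu<1$ is the assumption in (1).

For (2), let $\ell=q$, and let $P$ be the Reed–Solomon code of all vectors $(f(1),\dots,f(q))$, where $f$ is a polynomial over $\mathbb F_q$ of degree at most $t$. Then $\mu=q^{t+1-q}$. Let the $\Sigma_i$ be disjoint, and write $E_{i,e}$ for $ALT$ of the set of literals in $\Sigma_i$ with value $e$. The union of the expressions
$$E_{1,f(1)}E_{2,f(2)}\cdots E_{q,f(q)}$$
over all $f$ generates exactly the satisfied constraints.

A letter of $E_{i,e}$ occurs once for each $f$ with $f(i)=e$, that is, $q^t\le k$ times. Factoring out common prefixes, as in a trie, makes the expression deterministic and adds no occurrences. The condition $c^\ell\mu<1$ is the assumption in (2). □

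*Proof of Theorem 18.* Take $\xi'>\max(\xi,1)$, and take $\ell$ such that the disjunction of $\ell$ literals has no $(0,\xi')$-refuter. Here $\mu=1-2^{-\ell}$. With $E_0,E_1$ as above, the deterministic $2$-ORE $E_0^*E_1(E_0\mid E_1)^*$ meets the conditions of Lemma 19. Hence every $c$ with $1<c<\mu^{-1/\ell}$ has the claimed property. □

## 8 Conclusions and Further Work

When automata are allowed as output, an efficient algorithm can come arbitrarily close, per letter, to the best SORE, with little more data than exhaustive search needs. Under the assumptions of Section 7, this ends as soon as letters may occur twice. For efficient tolerant learners and large $k$, each further factor of $\sqrt n$ in the sample size then improves the best factor by one step, from about $k^{1/t}$ to about $k^{1/(t+1)}$.

The algorithms rely on the ellipsoid method, and the exponent of the logarithm in Theorem 13 grows quickly with $k$ and $t$. We therefore make no claim about their practical performance. Two theoretical questions also remain.

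**Question 1** *What is the exact optimal factor for small $k$? Does the bound of Theorem 17(2) hold for learners that are not tolerant?*

Theorem 5 excludes SOREs that contain the sample as outputs, but it does not exclude somewhat longer expressions.

**Question 2** *Can the guarantee of Corollary 14 for $k=t=1$ be achieved with a deterministic regular expression of length $\tilde O(n)$ as output?*

## References

1. J. Abascal, V. Guruswami, and P. K. Kothari. Strongly refuting all semi-random Boolean CSPs. In *Proc. SODA 2021*, pages 454–472, 2021.
2. I. Attias, L. Reyzin, N. Srebro, and G. Vardi. On the hardness of learning regular expressions. arXiv:2510.04834, 2025.
3. G. J. Bex, W. Gelade, F. Neven, and S. Vansummeren. Learning deterministic regular expressions for the inference of schemas from XML data. *ACM Transactions on the Web*, 4(4), 2010.
4. G. J. Bex, F. Neven, T. Schwentick, and S. Vansummeren. Inference of concise regular expressions and DTDs. *ACM Transactions on Database Systems*, 35(2), 2010.
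5. B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *Proc. COLT 2016*, 2016.
6. B. Bordais and D. Neider. Learning DFAs from positive examples only via word counting. arXiv:2511.08431, 2025.
7. A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *Proc. NIPS 2013*, 2013.
8. A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *Proc. COLT 2016*, 2016.
9. V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *Proc. STOC 2015*, 2015.
10. D. D. Freydenberger and T. Kötzing. Fast learning of restricted regular expressions and DTDs. *Theory of Computing Systems*, 57(4), 2015.
11. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
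12. E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *Proc. COLT 2012*, 2012.
13. J. Hromkovič, S. Seibert, and T. Wilke. Translating regular expressions into small ε-free nondeterministic finite automata. *Journal of Computer and System Sciences*, 62(4), 2001.
14. J.-T. Hsieh, P. K. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. In *Proc. SODA 2023*, 2023.
15. R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23(3), 1978.
16. P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *Proc. STOC 2017*, 2017. arXiv:1701.04521.
17. M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2nd edition, 2018.
18. V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *Proc. STOC 2018*, 2018. arXiv:1612.02526.
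19. J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.
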